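# Sharp Minimax Prediction for Partially Linear Functional Score Models with Gaussian Curves, from Coarse Grids to Full Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a bounded scalar response can be predicted in a partially linear functional score model when the functional predictor is a Gaussian process, recorded with Gaussian errors at $N$ common time points. Suppose first that the nonparametric component is arbitrary, and that $N$ and the signal-to-noise ratios are at most polylogarithmic in the sample size $n$. For every covariance function, an explicit formula then gives the exponent of the minimax excess risk. When the eigenvalues are asymptotically proportional to $k^{-\alpha}$, $\alpha>1$, the rate is polynomial for $N$ up to order $(\log n)^\alpha$, and uniformly consistent prediction is possible exactly when $N=o\{(\log n)^{\alpha+1}\}$. For finer grids and for fully observed curves, we find the asymptotic minimax risk over Lipschitz components, including its constant. One model averaging estimator, built on estimated principal component scores, attains all these bounds without knowledge of the covariance function or the error variance.

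## 1 Introduction

Regression on a functional predictor usually starts from functional principal component analysis. A random curve with mean $\nu$ and covariance eigenfunctions $\psi_k$ is expanded as
$$X(t)=\nu(t)+\sum_{k\ge1}\zeta_k\psi_k(t),$$
and the response is regressed on the functional principal component (FPC) scores $\zeta_k$. The effect of the scores may be linear, additive [16, 22] or fully nonparametric [6].

Liu, Zhang and Zhang (2021) studied the partially linear functional score (PLFS) model, which combines a linear effect of scalar covariates with an unrestricted function of the scores [12]. Following Hansen (2007) [8], they averaged kernel estimators with Mallows weights and compared the loss with that of the best average of the same candidates. Their curves are densely observed, and they list sparser designs as an open direction. Two questions remain. How small can the prediction error be over all procedures? How does it depend on the number of measurements per curve?

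The transition from sparse to dense designs is understood for the mean function [4] and for functional linear regression [19, 23]. Gajardo et al. (2021) argued that the target under sparse sampling should be defined conditionally on the available measurements [7]. Carroll et al. (2009) studied prediction from an error-prone scalar covariate [5]. For nonparametric regression on fully observed curves, Mas (2012) and Meister (2016) proved that the optimal rates are slower than any power of $n$ [13, 14]. Meister, who treated worst-case designs, asked whether sharp asymptotics are possible. Bounds for Lipschitz maps of Gaussian inputs appear in [1, 2]. Sharp constants in the style of Pinsker [17] are known for infinite-variate Sobolev ellipsoids in the white noise model [10]. We know of no sharp constant for Lipschitz regression on an infinite-dimensional Gaussian predictor.

This study answers both questions for bounded responses and Gaussian curves, observed on a common grid with Gaussian errors of variance $\sigma^2$. Theorem 1 gives the minimax exponent for an arbitrary nonparametric component and any covariance function, when the grid size and signal-to-noise ratios are polylogarithmic. Theorem 2 evaluates it for eigenvalues $\lambda_k\sim c_\lambda k^{-\alpha}$, and finds changes of regime at the scales $\log n$, $(\log n)^\alpha$ and $(\log n)^{\alpha+1}$ of $N$. From the last scale on, some restriction on the component is necessary. In that range, Theorem 3 shows that the minimax excess risk over components that are $L$-Lipschitz in the discretized $L^2$ norm is asymptotically
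$$\frac{L^2}{E_n}\exp\Big(-\frac{\sigma^2E_n}{N}\Big),\qquad E_n=\frac{(\log n)^{\alpha+1}}{(\alpha+1)\,c_\lambda J_\alpha^{\alpha}},\qquad J_\alpha=\int_0^\infty\frac{x\,\{x\tanh(x/2)\}^{1/\alpha}}{4\sinh^2(x/2)}\,dx. \tag{1}$$
For fully observed curves it is asymptotically $L^2/E_n$.

Our analysis differs from the ellipsoid calculations in [1, 10, 17]. Embedding the Lipschitz class in a Gaussian Sobolev ellipsoid and counting Hermite polynomials gives too large a constant. Many polynomials of high degree carry their mass on atypical curves, which a bounded function cannot do. We instead pair a Gaussian process prior with a weighted ellipsoid that contains every bounded function. This kind of duality goes back to the little Grothendieck theorem [18], and Juditsky and Nemirovski (2018) used it to prove near-optimality of linear estimators [11]. Our main step is to solve it exactly for noisy Gaussian scores. The solution uses the known eigenfunctions of the Gaussian kernel [25], with an explicit bandwidth for each score.

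Section 2 describes the estimator and states the theorems. Section 3 gives two examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Model and estimator

Let $Y$ be a scalar response, $\mathbf Z\in\mathbb R^p$ a covariate vector, and $X$ a random curve on $[0,1]$. Let $\boldsymbol\xi$ be the sequence of standardized FPC scores, transformed by the normal distribution function. The PLFS model is
$$Y=\mathbf Z^T\boldsymbol\theta+f(\boldsymbol\xi)+\varepsilon,\qquad \mathbb E(\varepsilon\mid \mathbf Z,X)=0, \tag{2}$$
where $f$ is measurable and the errors may be heteroscedastic. We observe $n$ independent copies of $(Y,\mathbf Z,\mathbf U)$, where
$$\mathbf U=\mathbf X_N+\mathbf e,\qquad \mathbf X_N=(X(t_1),\ldots,X(t_N))^T.$$
Let $\lambda_1\ge\cdots\ge\lambda_N$ be the eigenvalues of $N^{-1}\mathrm{cov}(\mathbf X_N)$, and write $\|x\|_N^2=N^{-1}\sum_jx_j^2$. The signal-to-noise ratio of the $k$-th score is $\gamma_k=N\lambda_k/\sigma^2$, where $\sigma^2$ is the variance of each entry of $\mathbf e$.

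We write $N=\infty$ for full observation. In that case $\mathbf U=\mathbf X_N=X$, the norm $\|\cdot\|_N$ is the $L^2$ norm, and the $\lambda_k$ are the eigenvalues of the covariance operator.

The loss of a predictor $\mu$ on a new subject is $\mathcal L(\mu)=\mathbb E\{Y-\mu(\mathbf Z,\mathbf U)\}^2$. Let $\mathcal L^*$ be its minimum over all partially linear predictors $\mathbf Z^T\boldsymbol\vartheta+g(\mathbf U)$, with $\|\boldsymbol\vartheta\|_1\le B_0$ and $g$ measurable. The excess risk of an estimator is
$$\mathcal E(\hat\mu)=\mathbb E\mathcal L(\hat\mu)-\mathcal L^*.$$
Given a minimizing $\boldsymbol\vartheta^*$, put
$$f^*(\mathbf X_N)=\mathbb E(Y-\mathbf Z^T\boldsymbol\vartheta^*\mid\mathbf X_N),\qquad g^*(\mathbf U)=\mathbb E\{f^*(\mathbf X_N)\mid\mathbf U\}.$$
If $\mathbf Z$ is independent of $X$, we may take $\boldsymbol\vartheta^*=\boldsymbol\theta$. Then $f^*=\mathbb E\{f(\boldsymbol\xi)\mid\mathbf X_N\}$ and $\mathcal L^*$ is the Bayes loss.

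We next define the candidate spaces. Let $H_j$ be the orthonormal Hermite polynomials for $N(0,1)$. For $0\le q<1$, put $c_q=(1+q)/(1-q)$ and
$$\phi_{j,q}(v)=c_q^{1/4}H_j(c_q^{1/2}v)\,e^{-(c_q-1)v^2/4},\qquad j\ge0.$$
These functions also form an orthonormal basis for $N(0,1)$. Given ratios $\boldsymbol\gamma=(\gamma_k)$ and $\tau\in(0,1)$, let $q_k\in[0,1)$ be the unique root of
$$\frac{1+q}{1-q}\cdot\frac{1+q^\tau}{1-q^\tau}=1+2\gamma_k. \tag{3}$$
Put $D_k=(1-q_k)^2-2q_k/\gamma_k$, with $D_k=1$ when $q_k=0$. For a multi-index $\mathbf j$, define
$$\phi_{\mathbf j}(\mathbf v)=\prod_k\phi_{j_k,q_k}(v_k),\qquad \kappa_{\mathbf j}=\prod_kD_k^{1/2}q_k^{j_k},\qquad \mathcal V(\boldsymbol\gamma,\tau)=\mathrm{span}\{\phi_{\mathbf j}:\kappa_{\mathbf j}>1/n\}. \tag{4}$$
Since $\sum\kappa_{\mathbf j}\le1$, this space has dimension at most $n$.

Write $\ell=\log n$, and split the sample into four parts of size $n'=\lfloor n/4\rfloor$.

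1. If $N\le e^{\sqrt\ell}$, put $d=N$. Otherwise put $d=\lceil\ell^2\rceil$, and replace $\mathbf U$ by its coordinates on the $d$ leading sample eigenvectors of the first part.

2. From the second part, compute the sample mean $\bar{\mathbf U}$ and the sample covariance $\hat\Sigma$, with eigenpairs $(\hat s_k,\hat\psi_k)$. With $\delta_n=d\ell/\sqrt n$, the estimated standardized scores are
$$\hat v_k=\{(1+3\delta_n)\hat s_k\}^{-1/2}\hat\psi_k^T(\mathbf U-\bar{\mathbf U}),\qquad k\le d.$$

3. A candidate $m$ is specified by integers $0\le i_1,i_2\le n^2$ and $1\le i_3<n$. It uses $\tau=i_3/n$ and the working ratios
$$1+\tilde\gamma_k=\max\{1,\ (i_1\hat s_k/\hat s_1+i_2)/n\}.$$
Let $\hat{\mathcal V}_m$ be $\mathcal V(\tilde{\boldsymbol\gamma},\tau)$ evaluated at $\hat{\mathbf v}$. On the third part, regress $Y$ on $\mathbf Z$ and $\hat{\mathcal V}_m$ by minimum-norm least squares. Truncating the fit to $[-1,1]$ gives $\hat\mu_{(m)}$.

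### 2.2 Weight choice criterion

There are $M=O(n^5)$ candidates. We combine them on the fourth part by the progressive mixture rule [3, 24]. Let $Q_i(m)$ be the sum of squared prediction errors of $\hat\mu_{(m)}$ over the first $i$ subjects of that part. The weights and the model averaging estimator are
$$\hat\omega_m=\frac1{n'+1}\sum_{i=0}^{n'}\frac{e^{-Q_i(m)/8}}{\sum_{m'}e^{-Q_i(m')/8}},\qquad \hat\mu=\sum_{m=1}^M\hat\omega_m\hat\mu_{(m)}.$$
The procedure uses no population quantity.

### 2.3 Asymptotic optimality

The first theorem uses three conditions.

**(C1).** $|Y|\le1$, $\|\mathbf Z\|_\infty\le1$ and $\|\boldsymbol\theta\|_1\le B_0$, where $p$ and $B_0$ are fixed.

**(C2).** $X$ is a Gaussian process with continuous mean and covariance. For finite $N$, $\mathbf e\sim N(0,\sigma^2\mathbf I)$ with $\sigma>0$, independently of $(Y,\mathbf Z,X)$.

**(C3).** $N+\gamma_1\le(\log n)^{A_0}$ for a fixed $A_0$.

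Conditions (C1) and (C2) impose no smoothness on $f$ and no restriction on the dependence between $\mathbf Z$ and $X$. Condition (C3) allows any placement of the grid points and requires neither eigenvalue decay nor eigenvalue gaps.

For a given law of $X$, grid and $\sigma$, let
$$R_n=\inf_{\tilde\mu}\sup\mathcal E(\tilde\mu),$$
where the supremum is over all models (2) satisfying (C1). The infimum includes estimators that know the law of $X$ and $\sigma$. Define $G_\tau(0)=0$ and, for $\gamma>0$,
$$G_\tau(\gamma)=\max_q\Big[\frac{1-\tau}2\log\Big\{(1-q)^2-\frac{2q}\gamma\Big\}-\log(1-q^{1-\tau})\Big], \tag{5}$$
where $q\in[0,1)$ ranges over the values for which the expression in braces is positive. Finally, let
$$G(\tau)=\sum_{k\le N}G_\tau(\gamma_k),\qquad \Lambda_n=\sup_{0\le\tau<1}\{\tau\log n-G(\tau)\}.$$

**Theorem 1.** *Under Conditions (C1)–(C3), for every $\epsilon\in(0,1)$ there are $C$ and $n_0$, depending only on $(\epsilon,A_0,p,B_0)$, such that for $n\ge n_0$,*
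$$C^{-1}e^{-(1+\epsilon)\Lambda_n}\le R_n\le\sup\mathcal E(\hat\mu)\le Ce^{-(1-\epsilon)\Lambda_n}.$$

Thus $R_n\to0$ exactly when $\Lambda_n\to\infty$, and then $\log R_n\sim-\Lambda_n$. The estimator $\hat\mu$ attains this exponent for each covariance function separately. To evaluate the exponent, we add a decay condition.

**(C4).** $\sigma$ is fixed. There are $\alpha>1$ and $c_\lambda,C_\lambda>0$ such that $C_\lambda^{-1}\le k^\alpha\lambda_k\le C_\lambda$ for all $k\le N$. Moreover, $k^\alpha\lambda_k\to c_\lambda$ whenever $k\to\infty$ and $k/N\to0$.

Condition (C4) is polynomial eigenvalue decay, stated for the discretized covariance. Section 3 verifies it in two examples.

**Theorem 2.** *Under Conditions (C1), (C2) and (C4), the following hold as $n\to\infty$, with $N=N_n$.*

*(a) If $\log N/\log\log n\to a\in[0,\alpha)$, then $R_n=n^{-\tau_a+o(1)}$, where*
$$\tau_a=1\quad(a\le1),\qquad \tau_a=\frac{a(\alpha-1)}{a\alpha-1}\quad(1<a<\alpha).$$

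*(b) If $(c_\lambda N/\sigma^2)^{1/\alpha}/\log n\to\varrho\in(0,\infty)$, then*
$$-\frac{\log R_n}{\log n}\to\max_{0<\tau<\alpha/(\alpha+1)}\Big\{\tau-\varrho\int_0^\infty G_\tau(z^{-\alpha})\,dz\Big\}>0.$$

*(c) If $(\log n)^\alpha\ll N\ll(\log n)^{\alpha+1}$, then $\log R_n\sim-\sigma^2E_n/N$, with $E_n$ as in (1).*

*(d) $R_n\to0$ if and only if $N=o\{(\log n)^{\alpha+1}\}$.*

The excess risk grows with $N$ because the benchmark improves and becomes harder to learn. The mutual information between $X$ and $\mathbf U$ is of order $N^{1/\alpha}$. In regime (c), the best predictor can therefore still be learned although each record carries far more than $\log n$ nats about its curve.

For finer grids we assume Lipschitz continuity. For fixed $L>0$, define $R_n(L)$ like $R_n$, with the supremum restricted to models in which $|f^*(x)-f^*(x')|\le L\|x-x'\|_N$.

**Theorem 3.** *Suppose that Conditions (C1), (C2) and (C4) hold and that $\liminf N/(\log n)^{\alpha+1}>0$, where $N=\infty$ is allowed. Then*
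$$R_n(L)=\{1+o(1)\}\,\frac{L^2}{E_n}\exp\Big(-\frac{\sigma^2E_n}N\Big).$$
*The maximal excess risk of $\hat\mu$ over the same class is $\{1+o(1)\}R_n(L)$.*

In this range, estimating the scores does not affect even the leading constant.

Deleting the factor $\tanh(x/2)$ in (1) turns $J_\alpha$ into the strictly larger number $\Gamma(2+1/\alpha)\zeta(1+1/\alpha)$, where $\zeta$ is Riemann's zeta function. This is the partition constant of Hardy and Ramanujan [9], which is what counting Hermite polynomials in the Sobolev ellipsoid would give.

## 3 Examples

**Design 1.** Let $X$ be Brownian motion and $t_j=j/N$. Then
$$\lambda_k=\big[2N\sin\{(2k-1)\pi/(4N+2)\}\big]^{-2},$$
so (C4) holds with $\alpha=2$ and $c_\lambda=\pi^{-2}$. Uniformly consistent prediction with an arbitrary $f$ is possible exactly when $N=o(\log^3n)$. For fully observed paths,
$$R_n(L)\sim\frac{3J_2^2L^2}{\pi^2\log^3n}.$$
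Numerically $J_2\approx1.99$, so the constant is about $1.20L^2$. The Hermite count would give about $3.67L^2$.

**Design 2.** Take the eigenfunctions $\sqrt2\sin(k\pi t)$ and eigenvalues $k^{-3/2}$ from the first simulation design of [12], without truncating the series. On the grid $t_j=j/(N+1)$,
$$\lambda_k=\frac{N+1}N\sum_{l\ge1:\ l\equiv\pm k\ (\mathrm{mod}\ 2N+2)}l^{-3/2},$$
so (C4) holds with $\alpha=3/2$ and $c_\lambda=1$. For $N\sim(\log n)^a$ with $1\le a<3/2$, the minimax rate is $n^{-a/(3a-2)+o(1)}$. Uniform consistency for arbitrary $f$ ends at $N\asymp(\log n)^{5/2}$.

## 4 Conclusion and discussion

For Gaussian curves on a common grid and bounded responses, we obtained the minimax exponent for an arbitrary nonparametric component on polylogarithmic grids. Under polynomial eigenvalue decay we also obtained the exact minimax constant for a Lipschitz component on fine grids. One average of least squares fits on estimated scores attains both.

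The proofs use the Gaussian law of the curves and of the measurement errors, and they do not cover subject-specific observation times. The lower bounds use binary responses, so they are not claimed for a prescribed error distribution. The limits are taken in $\log n$ and may be approached slowly. We have not studied finite-sample performance.

## A Appendix

Below, $c$ and $C$ denote positive constants, and $\|\cdot\|_h$ is the $L^h$ norm under the standard Gaussian measure.

Given $\boldsymbol\gamma$, let $(\eta_k,v_k)$ be independent standard bivariate normal pairs with correlations $\rho_k=\{\gamma_k/(1+\gamma_k)\}^{1/2}$. Define
$$(Tg)(\mathbf v)=\mathbb E\{g(\boldsymbol\eta)\mid\mathbf v\}.$$
The operator $T$ multiplies $\prod_kH_{j_k}$ by $\prod_k\rho_k^{j_k}$. Under (C2), the standardized scores of $\mathbf X_N$ and $\mathbf U$ have this joint law, so $g^*=Tf^*$. Neither function depends on coordinates with $\gamma_k=0$, and $|f^*|\le1+B_0$. For full observation, $\gamma_k=\infty$ and $T$ is the identity.

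### A.1 Some lemmas

For one coordinate we write
$$u=1-\tau,\qquad q=e^{-x},\qquad r=q^\tau,\qquad y=q^u,\qquad b=\frac q{(1-q)^2}=\frac1{4\sinh^2(x/2)}.$$
Let $\mathsf s=-\log(1-q)+xq/(1-q)$ be the entropy of the geometric law with probabilities $(1-q)q^j$. Let $x(z)$ solve $x\tanh(x/2)=z^\alpha$, and let $\mathsf s(z)$ and $b(z)$ be the corresponding values.

**Lemma 1.** *Let $0<\gamma<\infty$ and $0<\tau<1$.*

*(i) The unique maximizer in (5) is the root of (3). At this root,*
$$\gamma=\frac{q+r}{(1-q)(1-r)},\qquad D=(1-q^2)\frac{1-y}{1+y},\qquad e^{G_\tau(\gamma)}=\sum_{j\ge0}(D^{1/2}q^j)^u. \tag{6}$$
*As a function of $\tau$, $G_\tau(\gamma)$ is positive, convex and increasing, with $G_0(\gamma)=0$.*

*(ii) $0\le\gamma\,\partial_\gamma G_\tau(\gamma)\le\min(1,\gamma)^u$.*

*(iii) For fixed $\tau$, $G_\tau(\gamma)\asymp\log(1+\gamma^{u/\tau})$. Uniformly in $\tau\le1/2$, $G_\tau(\gamma)\le C\tau\log(1+\tau\gamma)$.*

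*(iv) If $\tau\to0$ and $\tau\gamma\to z^{-\alpha}\in(0,\infty)$, then $G_\tau(\gamma)/\tau\to\mathsf s(z)-z^\alpha b(z)$.*

*Proof.* (i) The derivative of the maximand in $q$ has the sign of $(1-q)(1-r)-(q+r)/\gamma$. This expression decreases and vanishes at the root of (3). Substitution gives (6). For each $q$, the maximand equals $\log\sum_j(D^{1/2}q^j)^{1-\tau}$. It is convex in $\tau$, nonpositive at $\tau=0$, and zero at $q=0$. The remaining claims follow.

(ii) By the envelope theorem and (6),
$$\gamma\,\partial_\gamma G_\tau=\frac{uq}{\gamma D}=\frac{uy(1-r)}{(1+q)(1-y)}\le y,$$
because $1-y\ge u(1-q)\ge u(1-r)$. Also $q\le\min(1,\gamma)$.

(iii) For fixed $\tau$, (6) gives $G_\tau\sim\tau\gamma^{u/\tau}$ as $\gamma\to0$ and $G_\tau\sim(\tau/2)\log\gamma$ as $\gamma\to\infty$. This proves the first claim.

The maximand also equals
$$\tfrac u2\log(1-2b/\gamma)+\tau\,\mathsf s_u, \tag{7}$$
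where $\mathsf s_u$ is the Rényi entropy of order $u$ of the geometric law. For $u\ge1/2$, we have $\mathsf s_u\le\mathsf s_{1/2}=\operatorname{arcsinh}(2\sqrt b)$. Hence
$$G_\tau/\tau\le\sup_{b\ge0}\{\operatorname{arcsinh}(2\sqrt b)-b/(2\tau\gamma)\}\le C\log(1+\tau\gamma).$$

(iv) Equation (3) reads $\coth(x/2)\coth(\tau x/2)=1+2\gamma$. Multiplying by $\tau/2$ and using monotonicity in $x$ shows that the root tends to $x(z)$. Now use (7). ∎

The next lemma contains the duality. Part (i) supplies the prior, and part (ii) shows that every bounded function satisfies the matching smoothness condition.

**Lemma 2.** *(i) Take any $q_k\in[0,1)$ with $D_k>0$, finitely many of them nonzero, and define $\phi_{\mathbf j}$ and $\kappa_{\mathbf j}$ by (4). Put $a_k=b_k(1+\gamma_k)/(\gamma_k-2b_k)$, with $a_k=b_k$ if $q_k=0$ or $\gamma_k=\infty$. The reproducing kernel Hilbert space of*
$$\mathcal K(\boldsymbol\eta,\boldsymbol\eta')=\exp\Big\{-\frac12\sum_ka_k(\eta_k-\eta_k')^2\Big\}$$
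*contains orthonormal functions $\chi_{\mathbf j}$, indexed by the $\mathbf j$ with $\kappa_{\mathbf j}>0$, such that $T\chi_{\mathbf j}=\kappa_{\mathbf j}^{1/2}\phi_{\mathbf j}$.*

*(ii) Suppose there are finitely many coordinates, all with $0<\gamma_k<\infty$, and let $q_k=e^{-x_k}$ solve (3). Put*
$$\varpi_k=\frac{\sinh(\tau x_k)}{\sinh x_k},\qquad w(\boldsymbol\eta)=\prod_k(1-\varpi_k)^{1/2}e^{\varpi_k\eta_k^2/2}.$$
*Then $\mathbb Ew=1$, and every $g\in L^2$ satisfies*
$$\sum_{\mathbf j}\kappa_{\mathbf j}^{-\tau}\langle Tg,\phi_{\mathbf j}\rangle^2\le e^{G(\tau)}\,\mathbb E(wg^2). \tag{8}$$
*If $h\ge2$ and $h\tau\le1/2$, then*
$$\log\|w\|_h\le Ch\tau^2\sum_k\min(1,\tau\gamma_k). \tag{9}$$

*Proof.* All kernels factor over the coordinates, so we compute in one dimension. Mehler's formula gives, for $0\le r<1$,
$$\sum_jr^j\phi_{j,q}(v)\phi_{j,q}(v')=\Big(\frac{c_q}{1-r^2}\Big)^{1/2}\exp\Big\{\frac{1-c_q/c_r}8(v+v')^2+\frac{1-c_qc_r}8(v-v')^2\Big\}. \tag{10}$$

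(i) Write $\mathcal K=\mathbb Ee^{iW(\eta-\eta')}$ with $W\sim N(0,a)$. The operator $T$ maps $e^{iW\eta}$ to $e^{iW\rho v-W^2(1-\rho^2)/2}$. Applying $T$ in both arguments of $\mathcal K$ therefore gives
$$(1-2b/\gamma)^{1/2}e^{-b(v-v')^2/2}.$$
By (10) with $r=q$, this equals $\sum_jD^{1/2}q^j\phi_{j,q}(v)\phi_{j,q}(v')$. It is the kernel of $TT^*$, where $T$ is viewed as a map from the kernel space to $L^2$. Take $\chi_{\mathbf j}=\kappa_{\mathbf j}^{-1/2}T^*\phi_{\mathbf j}$.

(ii) The function $w$ is the density of $N(0,z)$ relative to $N(0,1)$, where
$$z=\frac1{1-\varpi}=\frac{r(1-q^2)}{(1+qr)(r-q)}.$$
Given $v$, the law of $\eta$ is $N(\rho v,\varsigma)$ with $\varsigma=1-\rho^2$. By (6),
$$\rho^2=\frac{q+r}{1+qr},\qquad\varsigma=\frac{(1-q)(1-r)}{1+qr},\qquad 2z-\varsigma=\frac{(q+r)(1-q)(1+r)}{(1+qr)(r-q)}.$$
Let $\mathcal A=Tw^{-1/2}$, a bounded operator on $L^2$. A Gaussian integral shows that $\mathcal A\mathcal A^*$ has kernel
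$$\frac z{\{\varsigma(2z-\varsigma)\}^{1/2}}\exp\Big\{\frac{\rho^2(v+v')^2}{4(2z-\varsigma)}-\frac\gamma4(v-v')^2\Big\}.$$
We have $c_qc_r=1+2\gamma$ by (3), and $1-c_q/c_r=2\rho^2/(2z-\varsigma)$. Thus this kernel is a multiple of (10) with $r=q^\tau$. Comparing prefactors, the multiple is
$$\Big(\frac{1-q^2}{1-y^2}\Big)^{1/2}=\frac{D^{1/2}}{1-y}=e^{G_\tau(\gamma)}D^{\tau/2}.$$

Taking products gives $\mathcal A\mathcal A^*\phi_{\mathbf j}=e^{G(\tau)}\kappa_{\mathbf j}^\tau\phi_{\mathbf j}$. The functions $(e^{G(\tau)}\kappa_{\mathbf j}^\tau)^{-1/2}\mathcal A^*\phi_{\mathbf j}$ are therefore orthonormal. Bessel's inequality applied to $w^{1/2}g$ is (8).

For (9), convexity of $\sinh$ gives $\varpi\le\tau$. Since $1/\gamma\le e^{\tau x}-1$ and $\tau\le1/4$, we also have $\varpi/\gamma\le\tau^2x^2e^{x/2}/\sinh x\le C\tau^2$. Finally, in one dimension,
$$\mathbb Ew^h=(1-\varpi)^{h/2}(1-h\varpi)^{-1/2}\le e^{h^2\varpi^2}.$$
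These three bounds give (9). ∎

We now pass to estimated scores. Distances are taken in $L^2$ under the law of $\mathbf U$.

**Lemma 3.** *Let $\mathbf U$ be a nondegenerate Gaussian vector of dimension $d\le e^{\sqrt\ell}$, with covariance $\Sigma$ and eigenvalues $s_1\ge\cdots\ge s_d$. Let $\gamma_k^\circ\ge0$ satisfy*
$$1+\gamma_k^\circ=a_\circ s_k+c_\circ,\qquad 0\le c_\circ\le1\le a_\circ s_1\le\sqrt n.$$
*Let $T^\circ$ and $G^\circ$ correspond to these ratios. Fix $\epsilon>0$, and let $\tau\in(0,1-\epsilon]$ be a multiple of $1/n$.*

*For $n\ge n_0(\epsilon)$, with probability at least $1-C/n$, some candidate $m$ with this $\tau$ satisfies*
$$1<1+\tilde\gamma_k\le(1+6n^{-1/4})(1+\gamma_k^\circ),\qquad \dim\hat{\mathcal V}_m\le2n^{1-\tau}e^{G^\circ(\tau)},$$
*and, for all $g\in L^4$ and $h\ge1$,*
$$\mathrm{dist}^2(T^\circ g,\hat{\mathcal V}_m)\le Cn^{-\tau}e^{G^\circ(\tau)}\|\tilde w\|_h\|g\|_{2h/(h-1)}^2+\frac{Cd^4\ell^2}n\|g\|_4^2.$$
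*Here $\tilde w$ is the weight of Lemma 2 for $(\tilde{\boldsymbol\gamma},\tau)$.*

*Proof.* Put $\epsilon_n=n^{-1/4}$ and $\tilde\Sigma=(1+3\delta_n)\hat\Sigma$. Standard Gaussian concentration [21] shows that, with probability at least $1-C/n$,
$$\delta_n\Sigma\preceq\tilde\Sigma-\Sigma\preceq5\delta_n\Sigma,\qquad|\Sigma^{-1/2}(\bar{\mathbf U}-\mathbb E\mathbf U)|\le\delta_n.$$
Let $\tilde s_k$ be the eigenvalues of $\tilde\Sigma$. The candidate grid contains a point with $1+\tilde\gamma_k=\tilde a\tilde s_k+\tilde c$, where
$$\tilde a/a_\circ\in[1+\epsilon_n,1+2\epsilon_n],\qquad\tilde c-c_\circ\in[2\epsilon_n,3\epsilon_n].$$
This gives the bounds on $\tilde\gamma_k$. Integrating Lemma 1(ii) yields
$$\tilde G(\tau)\le G^\circ(\tau)+Cd\epsilon_n^u/u\le G^\circ(\tau)+\log2.$$
The dimension is at most $\sum(n\tilde\kappa_{\mathbf j})^u=n^ue^{\tilde G(\tau)}$.

The operator $T^\circ$ corresponds to writing $\mathbf U$ as an affine function of $\boldsymbol\eta$ plus independent Gaussian noise with covariance $\Omega=(a_\circ\mathbf I+c_\circ\Sigma^{-1})^{-1}\preceq\Sigma$. Our choice ensures that
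$$\tilde\Omega=(\tilde a\mathbf I+\tilde c\tilde\Sigma^{-1})^{-1}\preceq\Omega/(1+\epsilon_n).$$
We may therefore write $\mathbf U=\mathbf S+\mathbf e'$, where $\mathbf e'\sim N(0,\tilde\Omega)$ is independent of $(\boldsymbol\eta,\mathbf S)$. Then $T^\circ g=\mathbb E\{g_1(\mathbf S)\mid\mathbf U\}$ with $g_1=\mathbb E(g\mid\mathbf S)$. Moreover, $\mathrm{cov}(\mathbf S)=\Sigma-\tilde\Omega\succeq\epsilon_n\Sigma/2$.

Consider the working law under which $\mathbf S\sim N(\bar{\mathbf U},\tilde\Sigma-\tilde\Omega)$ and $\mathbf e'$ is unchanged. Under this law the $\hat v_k$ are independent standard normal, with signal-to-noise ratios $\tilde\gamma_k$.

For positive definite $\mathbf A$ and $\mathbf B$, the density ratio of $N(\mathbf a,\mathbf A)$ to $N(\mathbf a+\mathbf b,\mathbf A+\mathbf B)$ has supremum
$$\det(\mathbf I+\mathbf A^{-1}\mathbf B)^{1/2}\exp(\mathbf b^T\mathbf B^{-1}\mathbf b/2).$$
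Hence the ratio $\pi_S$ of the true to the working density of $\mathbf S$ is at most $\exp(5d\delta_n/\epsilon_n+\delta_n/2)\le2$. The corresponding ratio $\pi_U$ for $\mathbf U$ is also at most 2, and
$$|1-\pi_U|\le2|\log\pi_U|\le C\delta_n(d+|\mathbf v|^2).$$

By Bayes' formula, $\pi_UT^\circ g$ is the working conditional expectation of $\pi_Sg_1$ given $\mathbf U$. Apply (8) under the working law, and discard the terms with $\tilde\kappa_{\mathbf j}\le1/n$. Hölder's inequality and $\pi_S,\pi_U\le2$ give
$$\mathrm{dist}^2(\pi_UT^\circ g,\hat{\mathcal V}_m)\le8n^{-\tau}e^{\tilde G(\tau)}\|\tilde w\|_h\|g\|_{2h/(h-1)}^2.$$
Finally, $\|(1-\pi_U)T^\circ g\|_2\le Cd\delta_n\|g\|_4$. ∎

**Lemma 4.** *Under (C1) and (C2),*
$$\mathcal E(\hat\mu)\le\mathbb E\min_m\Big\{\mathrm{dist}^2(g^*,\hat{\mathcal V}_m)+\frac{C\dim\hat{\mathcal V}_m}n\Big\}+\frac{C\ell}n.$$

*Proof.* We use two published results, both valid for any design distribution when $|Y|\le1$.

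- Truncated least squares with $k$ regressors and $n'$ observations has expected loss at most that of the best linear predictor plus $8k/(n'+1)$ [15, Theorem 1].
- The progressive mixture of $M$ fixed predictors with values in $[-1,1]$ has expected loss at most that of the best one plus $8\log M/(n'+1)$ [3].

Apply each conditionally on the earlier parts of the sample. Then use $\mathcal L(\mathbf Z^T\boldsymbol\vartheta^*+g)-\mathcal L^*=\|g-g^*\|_2^2$. ∎

The minimum in Lemma 4 is always bounded by a constant. An exceptional event therefore contributes at most a constant times its probability.

**Lemma 5.** *In the setting of Lemma 2(i), let $\mathcal J$ be a finite nonempty set of indices with $\kappa_{\mathbf j}>0$. With independent standard normal $\beta_{\mathbf j}$, put*
$$V=\sum_{\mathbf j\in\mathcal J}\min(\kappa_{\mathbf j},1/n),\qquad F=\sum_{\mathbf j\in\mathcal J}\beta_{\mathbf j}\min\{1,(n\kappa_{\mathbf j})^{-1/2}\}\chi_{\mathbf j}.$$
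*Let $f_\beta(\boldsymbol\eta)\in[-1,1]$ satisfy $\mathbb E\|f_\beta-AF\|_2^2\le\delta^2A^2V$, where $0<A\le1/4$ and $0<\delta\le1/2$. Let $\mathbf Z=0$, and let $Y\in\{-1,1\}$ have conditional mean $f_\beta$. Then the excess risk of any estimator, averaged over $\beta$, is at least*
$$A^2V\{(1-8A^2)^{1/2}-\delta\}^2.$$
*In particular $R_n\ge cV/\log(e/V)$, and this also holds for infinite $\mathcal J$.*

*Proof.* Let $I$ be the mutual information between $\beta$ and the data, and $I_{\mathbf j}$ that between $\beta_{\mathbf j}$ and the data. Independence of the $\beta_{\mathbf j}$ gives $\sum I_{\mathbf j}\le I$.

A random sign with mean $a$ has Kullback–Leibler divergence at most $a^2$ from a fair sign. Since $\mathbb E\|TF\|_2^2=V$, it follows that
$$I\le n\,\mathbb E\|Tf_\beta\|_2^2\le4nA^2V.$$
By the Gaussian rate-distortion bound, any estimator of $\beta_{\mathbf j}$ has mean squared error at least $e^{-2I_{\mathbf j}}\ge1-2I_{\mathbf j}$. Expanding in the $\phi_{\mathbf j}$, every estimator $\tilde\mu$ satisfies
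$$\mathbb E\|\tilde\mu-ATF\|_2^2\ge A^2(V-2I/n)\ge A^2V(1-8A^2).$$
The triangle inequality gives the first claim.

For the second claim, note that $F(\boldsymbol\eta)$ is centered normal with variance at most $\mathcal K(\boldsymbol\eta,\boldsymbol\eta)=1$. Its truncation $F_B$ to $[-B,B]$ thus satisfies
$$\mathbb E\|F-F_B\|_2^2\le2e^{-B^2/2}. \tag{11}$$
Take $B^2=16\log(e/V)$, $A=1/B$, $f_\beta=AF_B$ and $\delta=1/4$. An infinite $\mathcal J$ is handled by passing to the limit. ∎

**Lemma 6.** *We have*
$$\int_0^\infty\mathsf s(z)\,dz=(\alpha+1)\int_0^\infty z^\alpha b(z)\,dz=J_\alpha. \tag{12}$$
*Suppose that $\gamma_k=S\lambda_k$ for $k\le d$, where $S/\ell^\alpha\to\infty$ and $d/\ell\to\infty$. Suppose also that $\lambda_k\le Ck^{-\alpha}$, and that $k^\alpha\lambda_k\to c_\lambda$ for $k\asymp\ell$. Then $\Lambda_n\sim E_n/S$. Moreover, $\tau\ell-G(\tau)\sim E_n/S$ whenever $\tau\sim(\alpha+1)E_n/(S\ell)$.*

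*Proof.* Differentiation gives $d\mathsf s/dx=-xb$ and $db/dx=-b\coth(x/2)$. Along $x=x(z)$ this means $d\mathsf s=z^\alpha db$. Integration by parts, in which all boundary terms vanish, proves (12).

Fix $\omega>0$, and let $\tau\sim\omega\ell^\alpha/(c_\lambda S)$, so that $\tau\to0$. Put $K=\omega^{1/\alpha}\ell$. For $k\sim zK$ we have $\tau\gamma_k\to z^{-\alpha}$. Lemma 1(iii)–(iv), dominated convergence and (12) give $G(\tau)\sim\tau K\alpha J_\alpha/(\alpha+1)$. Therefore
$$\frac{c_\lambda S}{\ell^{\alpha+1}}\{\tau\ell-G(\tau)\}\to\omega-\frac{\alpha J_\alpha}{\alpha+1}\,\omega^{1+1/\alpha}.$$
The limit has its unique maximum $J_\alpha^{-\alpha}/(\alpha+1)$ at $\omega=J_\alpha^{-\alpha}$. Since $\tau\ell-G(\tau)$ is concave, the maxima converge as well. ∎

### A.2 Proof of Theorem 1

*Upper bound.* Choose $\tau^*$ with $\tau^*\ell-G(\tau^*)\ge\Lambda_n-1$. Round $(1-\epsilon)\tau^*$ down to a multiple $\tau$ of $1/n$. If $\tau=0$, then $\Lambda_n\le2$ and the bound is trivial. Otherwise, convexity and monotonicity of $G$ give
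$$\tau\ell-G(\tau)\ge(1-\epsilon)\Lambda_n-2.$$
Apply Lemma 3 with $a_\circ=\sigma^{-2}$, $c_\circ=0$, $g=f^*$ and $h=1$. Lemma 4 then yields
$$\mathcal E(\hat\mu)\le Ce^{-(1-\epsilon)\Lambda_n}+CN^4\ell^2/n.$$
The first term absorbs the second, by (C3) and $\Lambda_n\le\ell$.

*Lower bound.* By Lemma 5, it suffices to find $q_k$ such that
$$V=\sum_{\mathbf j}\min(\kappa_{\mathbf j},1/n)\ge\tfrac12e^{-\{1+o(1)\}\Lambda_n}, \tag{13}$$
uniformly under (C3). If all $\gamma_k$ vanish, then $V=1/n=e^{-\Lambda_n}$. Otherwise, delete the coordinates with $\gamma_k=0$.

For $\tau\in(0,1)$, let $q_k$ solve (3). Define a probability on multi-indices by $P_\tau(\mathbf j)=\kappa_{\mathbf j}^ue^{-G(\tau)}$. Under $P_\tau$ the $j_k$ are independent geometric variables with ratios $y_k$. The envelope theorem gives
$$G'(\tau)=\mathbb E_\tau(-\log\kappa_{\mathbf j})=\sum_k\big(e_k-\tfrac12\log D_k\big),\qquad e_k=\frac{x_ky_k}{1-y_k}.$$
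We need two estimates:
$$\mathrm{var}_\tau(\log\kappa_{\mathbf j})\le3u^{-1}G'(\tau)\log(eN)+Cu^{-2}, \tag{14}$$
$$\tau G'(\tau)\le C\log(e+\gamma_1)\,\{\tau G'(\tau)-G(\tau)\}. \tag{15}$$

The variance in (14) equals $\sum_kx_k^2y_k/(1-y_k)^2$. Its $k$-th term is at most $e_k(1+ux_k)/u$. When $ux_k>2\log(eN)$, the term is also at most $C/(u^2N)$. Since $\sum e_k\le G'(\tau)$, (14) follows.

For (15), (6) shows that the $k$-th term of $\tau G'-G$ is
$$\tau e_k+\frac12\log\frac{1-y_k^2}{1-q_k^2}\ \ge\ \tau e_k-\frac{\tau x_ky_k^2}{1-y_k^2}\ \ge\ \frac{\tau e_k}2.$$
The first inequality uses concavity of $x\mapsto\log(1-e^{-2x})$. Next, $D_k\ge(1-y_k)^2$, so $-\frac12\log D_k\le-\log(1-y_k)$. If $x_k\ge1$, this is at most $e_k$. If $x_k<1$, then $e_k\ge1/(2u)$ and $1/x_k\le2\gamma_k$, so
$$-\log(1-y_k)\le\log(4\gamma_k/u)\le Ce_k\log(e+\gamma_k).$$
Summing over $k$ proves (15).

Put $\delta=\ell^{-1/4}$. We have $G(\tau)=o(\tau)$ as $\tau\to0$, and $G(\tau)\to\infty$ as $\tau\to1$. Hence some $\tau_1\in(0,1)$ satisfies $G'(\tau_1)=(1+\delta)\ell$. By (15) and (C3),
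$$\tau_1\ell\le C(\log\ell)(\Lambda_n+\delta\tau_1\ell).$$
Thus $\tau_1\ell\le C\Lambda_n\log\ell$ for large $n$.

Take $\tau=\min(\tau_1,1-\delta)$. The variance in (14) is then $O(\ell^{5/4}\log\ell)=o(\delta^2\ell^2)$. With $P_\tau$-probability at least $1/2$, we therefore have $|\log\kappa_{\mathbf j}+G'(\tau)|\le\delta\ell$. On this event,
$$\min(\kappa_{\mathbf j},1/n)\ge\kappa_{\mathbf j}^u\,n^{-\tau(1+6\delta)}.$$
Indeed, if $\tau=\tau_1$, then $n^{-1-2\delta}\le\kappa_{\mathbf j}\le n^{-1}$. If $\tau=1-\delta$, the left side is at least $n^{-1-2\delta}$, while $\kappa_{\mathbf j}\le1$ and $\tau(1+6\delta)\ge1+2\delta$.

Summing over the event gives
$$V\ge\tfrac12e^{G(\tau)-\tau\ell-6\delta\tau\ell}\ge\tfrac12e^{-\Lambda_n(1+C\delta\log\ell)}.$$
This is (13). ∎

### A.3 Proof of Theorem 2

In cases (a)–(c), Condition (C3) holds. By Theorem 1, it suffices to evaluate $\Lambda_n$.

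(a) Fix $\tau\in(0,1)$ and put $s=(1-\tau)/\tau$. By Lemma 1(iii) and (C4),
$$G(\tau)\asymp\sum_{k\le N}\log\{1+(Nk^{-\alpha})^s\}=\ell^{\,a\max\{1/\alpha,\ 1-(\alpha-1)s\}+o(1)}.$$
Thus $G(\tau)/\ell\to0$ for $\tau<\tau_a$, and $G(\tau)/\ell\to\infty$ for $\tau_a<\tau<1$. Monotonicity of $G$ gives $\Lambda_n/\ell\to\tau_a$.

(b) For $\tau<\alpha/(\alpha+1)$, Lemma 1(iii) and dominated convergence give
$$G(\tau)/\ell\to\varrho\int_0^\infty G_\tau(z^{-\alpha})\,dz.$$
By Lemma 1(iii) again, the integral is $O(\tau^{1+1/\alpha})$ near zero. By monotone convergence, it diverges as $\tau\uparrow\alpha/(\alpha+1)$. The limiting maximum is therefore positive and attained in the interior. Concavity gives convergence of the maxima.

(c) Apply Lemma 6 with $S=N/\sigma^2$ and $d=N$.

(d) Lemma 1(iii) gives $G(\tau)\le C\tau(\tau N)^{1/\alpha}$ for $\tau\le1/2$. Taking $\tau=\min(1/2,c\ell^\alpha/N)$ shows that
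$$\Lambda_n\ge c\min(\ell,\ell^{\alpha+1}/N).$$
So $R_n\to0$ when $N=o(\ell^{\alpha+1})$.

Conversely, suppose that $N\ge c\ell^{\alpha+1}$ along a subsequence. We construct a prior that will also serve for Theorem 3. Fix $\delta\in(0,1/2)$ and put $K=(1+\delta)\ell/J_\alpha$. By (12), there is $z_0>1$ with
$$(1+\delta)\int_{1/z_0}^{z_0}\mathsf s(z)\,dz>(1+\delta/2)J_\alpha.$$
Set $q_k=e^{-x(k/K)}$ for $K/z_0\le k\le z_0K$, and $q_k=0$ otherwise.

On this range the $b_k$ are bounded and $\gamma_k\ge c\ell$. Hence $D_k>0$ for large $n$, and $a_k\sim b_k$ uniformly. Put $\bar E=\sum_ka_k/\lambda_k$ and $\bar a=\max_ka_k/\lambda_k$. By (C4) and (12),
$$c\ell^{\alpha+1}\le\bar E\le\{(1+\delta)^{\alpha+1}+o(1)\}E_n,\qquad\bar a=O(\ell^\alpha). \tag{16}$$
The total mass is
$$\sum_{\mathbf j}\kappa_{\mathbf j}=\prod_k(1-2b_k/\gamma_k)^{1/2}=e^{-\sigma^2\bar E/N}+o(1).$$

After normalization, the $\kappa_{\mathbf j}$ form a product of geometric laws. Its entropy exceeds $(1+\delta/2)\ell$ for large $n$, and its log-probability has variance $O(\ell)$. By Chebyshev's inequality, indices with $\kappa_{\mathbf j}\le1/n$ carry a fraction $1-o(1)$ of the mass. For a suitable finite $\mathcal J$, therefore,
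$$V=e^{-\sigma^2\bar E/N}+o(1). \tag{17}$$
This is bounded away from zero. By Lemma 5, so is $R_n$. ∎

### A.4 Proof of Theorem 3

Put $\Lambda=\sigma^2E_n/N$, which is bounded. Fix $\delta\in(0,1/2)$.

*Lower bound.* Use the prior leading to (16) and (17). Regard $F$ from Lemma 5 as a function of the finitely many scores $\zeta_k=\lambda_k^{1/2}\eta_k$ with $q_k>0$. These are orthonormal coordinates for $\|\cdot\|_N$. We show that $F$ is close to a function with Lipschitz constant $(1+\delta)\bar E^{1/2}$.

Fix $B>0$ and a point $\boldsymbol\zeta_0$. Let $\mathcal B$ be the ball of radius $2B\bar E^{-1/2}$ around $\boldsymbol\zeta_0$. Consider the Gaussian process $\mathbf y^T\nabla F(\boldsymbol\zeta)$, indexed by $|\mathbf y|=1$ and $\boldsymbol\zeta\in\mathcal B$.

Let $\mathbf W$ be centered Gaussian with independent coordinates of variances $a_k/\lambda_k$, and write $|\mathbf y|_*^2=\mathbb E(\mathbf W^T\mathbf y)^2$. The $\chi_{\mathbf j}$ are orthonormal in the kernel space. By Bessel's inequality, an increment of the process has standard deviation at most
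$$\Big\{\mathbb E\big|\mathbf W^T\mathbf y\,e^{i\mathbf W^T\boldsymbol\zeta}-\mathbf W^T\mathbf y'\,e^{i\mathbf W^T\boldsymbol\zeta'}\big|^2\Big\}^{1/2}\le|\mathbf y-\mathbf y'|_*+(3\bar a)^{1/2}|\boldsymbol\zeta-\boldsymbol\zeta'|_*.$$
Its variance is thus at most $(1+\delta)|\mathbf y-\mathbf y'|_*^2+C_\delta\bar a|\boldsymbol\zeta-\boldsymbol\zeta'|_*^2$. The Sudakov–Fernique inequality [21] gives
$$\mathbb E\sup_{\mathcal B}|\nabla F|\le\{(1+\delta)\bar E\}^{1/2}+C_\delta B\bar a^{1/2}.$$
Each variable of the process has variance at most $\bar a=o(\bar E)$. By Gaussian concentration,
$$\sup_{\mathcal B}|\nabla F|<(1+\delta)\bar E^{1/2} \tag{18}$$
with probability $1-o(1)$, uniformly in $\boldsymbol\zeta_0$.

Let $\mathcal O$ be the random open set of centers at which (18) holds. On $\mathcal O$, the truncation $F_B$ is $(1+\delta)\bar E^{1/2}$-Lipschitz. For points within distance $2B\bar E^{-1/2}$ this follows from (18), and for more distant points it follows from $|F_B|\le B$.

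Extend $F_B$ from $\mathcal O$ to the whole space with the same Lipschitz constant, and truncate again to $[-B,B]$. Call the result $\tilde F$, with $\tilde F=0$ if $\mathcal O$ is empty. By (11) and Fubini's theorem,
$$\mathbb E\|\tilde F-F\|_2^2\le4e^{-B^2/2}+o(1).$$
By (17), this is at most $\delta^2V$ for a large fixed $B$ and all large $n$.

Take $A=L/\{(1+\delta)\bar E^{1/2}\}$ and $f_\beta=A\tilde F$. This function is $L$-Lipschitz, and it is bounded by one for large $n$. Since $A\to0$, Lemma 5 gives
$$R_n(L)\ge\{1-\delta-o(1)\}^2\frac{L^2V}{(1+\delta)^2\bar E}.$$
Insert (16) and (17), and let $\delta\downarrow0$.

*Upper bound for $N\le e^{\sqrt\ell}$.* We split $g^*$ into a rough part, controlled by the Lipschitz condition, and a smooth part, controlled by Lemma 3. Put
$$\Delta=(\log\ell)^2,\qquad\gamma_k^\circ=\frac{\lambda_kE_n}\Delta,\qquad h_k=\frac{\log(1+1/\gamma_k^\circ)}\Delta\le\frac1{\lambda_kE_n}.$$
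Let $\mathcal H$ be the Ornstein–Uhlenbeck operator that multiplies $\prod_kH_{j_k}$ by $\sum_kj_kh_k$. Then $T^\circ=e^{-\Delta\mathcal H/2}$, and the Lipschitz condition gives
$$\langle f^*,\mathcal Hf^*\rangle=\sum_kh_k\|\partial f^*/\partial\eta_k\|_2^2\le L^2/E_n.$$
Also $1/\gamma_k=(\Lambda/\Delta)/\gamma_k^\circ$, and $\Lambda\le\Delta$ for large $n$. Concavity of the logarithm therefore gives $0\preceq T\preceq e^{-\Lambda\mathcal H/2}$. All these operators are diagonal in the Hermite basis.

Let $s=\Delta/\delta$, and define the cutoff
$$\Psi(z)=e^{-sz}\sum_{0\le j\le(1-\delta)s}\frac{(sz)^j}{j!}.$$
For $z\le1-2\delta$, Chebyshev's inequality for the Poisson law gives $1-\Psi(z)\le z/(s\delta^2)$. Since $s\to\infty$ and $\Lambda$ is bounded, the rough part satisfies
$$\|\{1-\Psi(\mathcal H)\}g^*\|_2^2\le\frac{L^2}{E_n}\sup_{z>0}\frac{\{1-\Psi(z)\}^2e^{-\Lambda z}}z\le\frac{L^2}{E_n}\cdot\frac{e^{-(1-2\delta)\Lambda}}{1-2\delta} \tag{19}$$
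for large $n$.

The smooth part is $\Psi(\mathcal H)g^*=T^\circ g$, where
$$g=e^{-s'\mathcal H}\sum_{0\le j\le(1-\delta)s}\frac{(s\mathcal H)^j}{j!}\,g^*,\qquad s'=s(1-\delta/2).$$
By the spectral theorem,
$$\|g\|_2\le C(s/s')^{(1-\delta)s}\le Ce^{(1-\delta/2)\Delta/2}.$$

Stein's theorem states that a symmetric Markov semigroup extends to an analytic family of contractions on $L^4$ in the sector $|\arg z|<\pi/4$ [20, Chapter III]. Cauchy's formula then gives $\|\mathcal H^je^{-s'\mathcal H}\|_{4\to4}\le j!\,(2/s')^j$. Since $g^*$ is bounded, $\|g\|_4\le C4^{\Delta/\delta}$. For a sufficiently large fixed $h=h(\delta)$, interpolation yields
$$\|g\|_{2h/(h-1)}^2\le\|g\|_2^{2-4/h}\|g\|_4^{4/h}\le Ce^{(1-\delta/4)\Delta}.$$

Apply Lemma 3 with $a_\circ=E_n/(N\Delta)$, $c_\circ=1-\Lambda/\Delta$, and a grid value $\tau\sim(\alpha+1)\Delta/\ell$. Lemma 6 with $S=E_n/\Delta$ gives
$$n^{-\tau}e^{G^\circ(\tau)}=e^{-\{1+o(1)\}\Delta}.$$
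Moreover $\sum_k\min(1,\tau\tilde\gamma_k)=O(\ell)$, so (9) gives $\log\|\tilde w\|_h=O(\Delta^2/\ell)=o(1)$. With probability at least $1-C/n$, some candidate therefore satisfies
$$\mathrm{dist}^2\{\Psi(\mathcal H)g^*,\hat{\mathcal V}_m\}+\frac{\dim\hat{\mathcal V}_m}n\le Ce^{-\delta\Delta/5}+n^{-1+o(1)}=o(1/E_n).$$
Combine this with (19), the triangle inequality and Lemma 4. Letting $\delta\downarrow0$ gives
$$\sup\mathcal E(\hat\mu)\le\{1+o(1)\}L^2e^{-\Lambda}/E_n.$$

*Upper bound for $N>e^{\sqrt\ell}$, including $N=\infty$.* Now $\Lambda\to0$ and $d=\lceil\ell^2\rceil$. We work in the norm $\|\cdot\|_N$.

The covariance operator $\mathcal C$ of $\mathbf U$ has eigenvalues $\lambda_k+\sigma^2/N$ and bounded trace. Its sample version therefore has mean squared Hilbert–Schmidt error $O(1/n)$. Outside an event of probability $O(n^{-1/3})$, the error in operator norm is at most $n^{-1/3}$.

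Let $P$ be the projection on the $d$ leading sample eigenvectors. Since $\sigma^2/N+n^{-1/3}=o(\lambda_d)$, the covariance of $P\mathbf U$ has eigenvalues $\{1+o(1)\}\lambda_k$, uniformly in $k\le d$. Furthermore,
$$\|(I-P)\mathcal CP\|\le n^{-1/3},\qquad\|(I-P)\mathcal C(I-P)\|\le C\lambda_d=o(1/E_n),$$
where the last step uses $2\alpha>\alpha+1$.

The function $g^*$ is $L$-Lipschitz, because $\mathbb E(\mathbf X_N\mid\mathbf U)$ is a contraction in $\mathbf U$ and the conditional covariance is constant. Put $g_P=\mathbb E(g^*\mid P\mathbf U)$. The regression of $(I-P)\mathbf U$ on $P\mathbf U$ has operator norm at most $Cn^{-1/3}/\lambda_d=o(1)$. Hence $g_P$ is bounded and $\{1+o(1)\}L$-Lipschitz. The Gaussian Poincaré inequality, applied conditionally on $P\mathbf U$, gives
$$\|g^*-g_P\|_2^2\le CL^2\lambda_d=o(1/E_n).$$

Finally, repeat the preceding case for the $d$-dimensional vector $P\mathbf U$ and its eigenvalues. Take $T=I$, $\Lambda=0$ and $c_\circ=1$, and put $g_P$ in place of both $f^*$ and $g^*$. Lemma 4 gives $\sup\mathcal E(\hat\mu)\le\{1+o(1)\}L^2/E_n$, as required. ∎
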